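# Private Quantiles in the Two-Server Model: Central Accuracy Requires Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted curator can release a differentially private median over a domain $D$ with rank error about $\log^*|D|$. Two non-colluding servers can match this by secure computation, using computational assumptions or a trusted dealer. We prove that they cannot match it otherwise.

An information-theoretically private two-server protocol with rank error $\alpha$ can only handle domains with $\log\log|D|\le 2^{O(\log^3\alpha)}$, for constant $\varepsilon$ and quasi-polynomially small $\delta$. A curator handles a tower of height nearly $\alpha$. Consequently, there are domains on which the central error is $\mathrm{polylog}(n)$ and the two-server error is $\Omega(n)$. The bound allows arbitrary client messages and any number of rounds, and it extends to multi-party protocols with a dishonest majority. A protocol with error $\tilde O(\sqrt{\log\log|D|}/\varepsilon)$ shows that the doubly exponential form is right, up to replacing the quasi-polynomial by a polynomial.

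## 1 Introduction

The two-server model aims to give the accuracy of central differential privacy (DP) without a trusted curator. For sums this needs no cryptographic assumption: clients secret-share their values, and each server adds noise to its own total [5]. Quantiles appear to need more. The Piquant$\varepsilon$ system of Keller et al. [1] reaches rank error $O(\log|D|/\varepsilon)$ for one quantile, and its cost is dominated by secure comparisons. It saves many of them by releasing noisy intermediate statistics. The remaining ones rely on a dealer or on public-key cryptography.

This raises the question of how far that trade can go. *Can a well-chosen sequence of private releases replace secure computation entirely, and still give central accuracy for quantiles?*

Under approximate DP the central error grows only like $\log^*|D|$ [2, 3, 4]. To our knowledge, no earlier result excludes this accuracy for two servers. Existing lower bounds treat other tasks, and they restrict either the interaction or the form of the protocol (Sec. 7).

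**Our Contributions.** We answer the question negatively, already for the median.

- Every information-theoretic two-server protocol has rank error at least $2^{\Omega((\log\log\log|D|)^{1/3})}/\varepsilon$, once $n$ is large enough and $\delta$ small enough (Thm. 1). On suitable domains the gap to the central model is exponential (Cor. 2).
- The same holds for any multi-party protocol that tolerates slightly more than $n/2$ colluding parties (Cor. 3). With fewer than $n/2$, central accuracy is possible.
- Without any secure comparison, error $\tilde O(\sqrt{\log\log|D|}/\varepsilon)$ is possible, with privacy against a malicious server (Thm. 4).

The table gives the largest domain that admits rank error $\alpha$, for $\varepsilon=1$, $n=\mathrm{poly}(\alpha)$ and a suitable $\delta=2^{-\Theta(\log^2\alpha)}$.

| Model | Domain size |
|---|---|
| Central, or two servers with cryptography [2, 15] | tower of height $\alpha^{1-o(1)}$ |
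| Two servers, information-theoretic (Thm. 4) | at least $\exp\exp(\alpha^{2-o(1)})$ |
| Two servers, information-theoretic (Thm. 1) | at most $\exp\exp(\alpha^{O(\log^2\alpha)})$ |

We do not close the gap between the last two rows. Both results are asymptotic statements about accuracy, and the protocol uses communication linear in $|D|$.

## 2 Background

### 2.1 Differential Privacy

Laws $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and conversely. Throughout, $0<\varepsilon\le1$ and $\log$ has base two. We use three known results.

**Group Privacy.** Changing $k$ inputs of an $(\varepsilon,\delta)$-DP mechanism gives $(k\varepsilon,ke^{k\varepsilon}\delta)$-indistinguishable outputs.

**Composition [16].** For every $\delta'>0$, an adaptive sequence of $Q$ mechanisms, each $(\varepsilon_1,\delta_1)$-DP, is $(\varepsilon_1\sqrt{2Q\ln(1/\delta')}+Q\varepsilon_1(e^{\varepsilon_1}-1),\ Q\delta_1+\delta')$-DP.

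**Central Medians [2, 3].** An *interior point* of a dataset is a value between its minimum and its maximum. A curator can find one with probability $9/10$ from $\varepsilon^{-1}\log^*|D|\cdot\mathrm{polylog}(\log^*|D|/\delta)$ records. Running this on the middle records gives a median with that rank error.

### 2.2 Stopped Views

Let $V$ be a process with two possible laws $P,P'$. Let $\ell(t)$ be the likelihood ratio of $P'$ to $P$ on $V$ up to time $t$. For a stopping time $\rho$ of $V$, the total variation distance between the two laws of $V$ stopped at $\rho$ is
$$\Delta(P,P';V,\rho)=\mathbb E_P\big[(1-\ell(\rho))_+\big].\tag{1}$$
The value $\rho=\infty$ means the whole run, and we then omit $\rho$. The distance obeys the triangle inequality and can only increase when $V$ is refined. For two stopping times of $V$,
$$\Delta(P,P';V,\rho)\le\Delta(P,P';V,\rho')+P[\rho'<\rho].\tag{2}$$
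Indeed, replacing $\rho$ by $\min(\rho,\rho')$ in (1) costs at most the last term, and the view at that time is a function of the view at $\rho'$.

## 3 Problem Statement

**Notations.** Client $i\in[n]$ holds $x_i$ in a finite ordered domain $D$. The rank error of $y$ as a $q$-quantile is
$$\max\{0,\ \#\{i:x_i<y\}-qn,\ qn-\#\{i:x_i\le y\}\}.$$
On distinct inputs this is within one of the error used in [1]. We write $H+i$ and $H-i$ for adding and removing an element.

**Setting.** Servers $A$ and $B$ have private channels to each other and to every client. Parties have independent private coins, and there is no trusted setup. A protocol has any finite number of steps in a fixed order, with one discrete message per step. Clients may speak many times. Server $A$ produces the output.

Let $\tau$ be the transcript between the servers. Let $a_i$ and $b_i$ be the transcripts of client $i$ with $A$ and with $B$. For disjoint sets of clients $Y,Z$, define
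$$V_{Y,Z}=\text{all transcripts except }(b_i)_{i\in Y}\text{ and }(a_i)_{i\in Z}.$$
Then $V^A_Y=V_{Y,\emptyset}$ is what $A$ sees together with the clients outside $Y$. Likewise, $V^B_Z=V_{\emptyset,Z}$.

**Threat Model.** As in [1, 5], the adversary corrupts one server and any number of clients. Here it is computationally unbounded. The lower bound uses only semi-honest privacy: for every $i$, changing $x_i$ leaves each of $V^A_i$ and $V^B_i$ $(\varepsilon,\delta)$-indistinguishable. We write $V_i$ when a statement applies to both views.

## 4 Technical Overview

### 4.1 Naive Approach

Three standard methods fail for the median.

- One can split the clients between two parties and seek a two-party bound. But either party can find an interior point of its own data at the central cost.
- One can seek a distribution that is hard to distinguish from many alternatives. But two noisy counts verify any candidate median.
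- One can eliminate rounds one at a time. This loses a factor in each round, and the number of rounds is unbounded.

### 4.2 Key Ideas

**1. Hide the length of a common prefix.** Clients hold random strings that agree with a random string $z$ on the first $j$ bits. We call $j$ their *level*. An interior point reveals this prefix, so the protocol must distinguish level $j$ from level $j-3$.

**2. Bound what happens to one client.** Privacy and a martingale argument give two facts at most scales. If everyone is at level $j$, then two levels above $j$ look alike for one client. If everyone is at a higher level $K$, then the blocks of levels on either side of a random $j$ look alike for one client.

**3. Pass from one client to many, up to a stopping time.** With two servers, invisible single-client changes combine into an invisible change of many clients. We need this only up to the moment when the protocol gets close to $j$. The difficulty is that this moment need not be visible in $\tau$, since the servers can encrypt their messages with keys supplied by clients.

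**4. Obtain synchronized clocks by induction.** Suppose that $c$ clients are too few to locate their level, and consider $4c/3$ clients. Lowering a quarter of them stalls the search. So the search can advance only after the protocol has ruled out that any given quarter is lower. Every large group therefore carries a clock, and all these clocks advance together.

The clocks let us apply idea 3. Until the search is very close to $j$, the run looks like a run at level $K$. In that run, a third of the clients can be moved below $j$ without detection. This stalls the search, so $4c/3$ clients are also too few.

## 5 The Lower Bound

We build the proof from the bottom up. In Secs. 5.1 and 5.2, fix a $(1,\delta)$-DP protocol with $m\ge2$ clients over $D=\{0,1\}^L$, ordered lexicographically. Every statement there has a mirror image with $A$ and $B$ exchanged, and we use both.

### 5.1 Changing One Client at a Time

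A *profile* $\mu$ assigns an independent input distribution to each client, and $P_\mu$ is the resulting law of the run. The profile $\mu[Y\to\pi]$ gives the clients in $Y$ the distribution $\pi$ instead. We write profiles in place of laws in $\Delta$.

At any time, the probability of the transcripts factors as
$$f_A(\tau,a)\,f_B(\tau,b)\prod_i f_i^{\mu_i}(a_i,b_i).$$
Each factor is the probability that one party sends its recorded messages when given the recorded incoming ones. Define the processes
$$\lambda^A_Y(\mu)=\sum_{b_Y}f_B\prod_{i\in Y}f_i^{\mu_i},\qquad \lambda^B_Z(\mu)=\sum_{a_Z}f_A\prod_{i\in Z}f_i^{\mu_i}.$$
The law of $V_{Y,Z}$ is then $\lambda^A_Y\lambda^B_Z\prod_{i\notin Y\cup Z}f_i^{\mu_i}$. This gives the first two facts below. The third is privacy.

- **(V1)** $\lambda^A_Y(\mu)$ depends on $\mu$ only through $Y$, and is a function of $(\tau,a_Y,b_{[m]\setminus Y})$. It is therefore determined by $V_{Y',Z}$ whenever $Y'\subseteq Y$ and $Z\cap Y=\emptyset$.
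- **(V2)** If $\mu,\mu'$ differ only on $Y\cup Z$, their likelihood ratio on $V_{Y,Z}$ is $\ell^A_Y\ell^B_Z$. Here $\ell^A_Y=\lambda^A_Y(\mu')/\lambda^A_Y(\mu)$, and $\ell^B_Z$ is defined likewise.
- **(V3)** If $\phi\in[0,1]$ is a function of $V_i$, then $\mathbb E_{\mu[i\to\pi]}\phi\le e\,\mathbb E_\mu\phi+\delta$.

**Lemma 1.** *Let $H,U,\{i\}$ be disjoint, and let $\mu'$ differ from $\mu$ only on $H+i$. Let $\mu^H$ and $\mu^i$ make these changes only on $H$ and only on $i$. If $\rho$ is a stopping time of $V_{H+i,U}$ and $\rho'$ is one of $V_{H,U+i}$, then*
$$\begin{aligned}\Delta(\mu,\mu';V^A_{H+i},\rho)\le{}&\Delta(\mu,\mu^H;V^A_H,\rho')+P_{\mu^i}[\rho'<\rho]\\&+\Delta(\mu,\mu^i;V_{H+i,U},\rho)+\Delta(\mu,\mu^i;V_{H,U+i},\rho').\end{aligned}$$

Take $U=\emptyset$ and $\rho=\rho'=\infty$, and iterate. For profiles that differ only on $Y$, we get
$$\Delta(\mu,\mu';V^A_Y)\le\sum_{i\in Y}\big(\Delta(\mu,\mu^i;V^A_i)+\Delta(\mu,\mu^i;V^B_i)\big).\tag{3}$$
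All terms on the right start from the *same* profile $\mu$. A trusted curator obeys no such inequality.

**Lemma 2.** *Fix $\mu$ and $i$. If $\pi_0,\dots,\pi_k$ is a martingale of random distributions on $D$, then*
$$\sum_{r=1}^k\mathbb E\,\Delta(\mu[i\to\pi_{r-1}],\mu[i\to\pi_r];V_i)\le\sqrt k+k\delta.$$

Both lemmas are proved in App. A.

### 5.2 Groups That Cannot Find Their Level

Let $z$ be uniform in $\{0,1\}^L$. Let $\nu_j$ be uniform on the strings that share their first $j$ bits with $z$. Then $\nu_0,\dots,\nu_L$ is a martingale. A client is *at level $j$* if its distribution is $\nu_j$, and we abbreviate $\mu[Y\to\nu_j]$ to $\mu[Y\to j]$. Levels are always chosen independently of $z$.

**Definition.** The protocol is *$(c,N,\eta)$-blind* if the following holds. Take any

- set $S$ of at most $c$ clients,
- disjoint intervals of levels $I_1<\dots<I_N$, with levels $j_k,j'_k\in I_k$, and
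- assignment, to each client outside $S$, of a mixture of levels that are at most $\min I_1$.

Let $\mu_k$ extend this assignment by placing $S$ at level $j_k$. Then, for each $i\in S$ and both views $V_i$,
$$\frac1N\sum_{k=1}^N\mathbb E_z\,\Delta(\mu_k,\mu_k[i\to j'_k];V_i)\le\eta.$$

**Lemma 3.** *For every $N$, the protocol is $(12,N,O(N^{-1/2}+\delta))$-blind.*

**Lemma 4.** *Suppose the protocol is $(c,N,\eta)$-blind, with $c\ge12$ and $\max(\delta,1/N)\le\eta\le1$. Then it is $(\lfloor4c/3\rfloor,N^h,C_0m^3\eta)$-blind, where $C_0\ge1$ is an absolute constant and $h=O(m\eta^{-4})$.*

Lemma 3 is proved in App. A. Lemma 4 is the main step, and App. B is devoted to it.

### 5.3 Putting It All Together

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $m=\lceil4\varepsilon\alpha\rceil+2$, $n\ge m/\varepsilon$ and $\delta\le\varepsilon2^{-C\log^2m}$. Suppose an $(\varepsilon,\delta)$-DP two-server protocol returns, on every dataset in $D^n$, a median with rank error at most $\alpha$ with probability at least $2/3$. Then*
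$$\log\log|D|\le2^{C\log^3m}.$$

In particular, let $|D|$ be large, $\delta\le\varepsilon/\log\log|D|$ and $n\ge\varepsilon^{-1}\log\log|D|$. Then $\alpha\ge2^{\Omega((\log\log\log|D|)^{1/3})}/\varepsilon$.

**Corollary 2.** *Let $n$ be large, $\varepsilon=1$ and $\delta=n^{-C\log n}$. There is a domain on which a curator finds a median with rank error $\mathrm{polylog}(n)$, but no two-server protocol guarantees rank error $n/5$ with probability $2/3$.*

**Corollary 3.** *Theorem 1 also holds for $n$ parties with one input each, pairwise private channels and a common output, if privacy is required against every semi-honest coalition of at most $(n+m/\varepsilon)/2$ parties.*

The proofs are in App. C. Against coalitions smaller than $n/2$, the parties can run the central algorithm securely [14]. The coalition size in Cor. 3 is therefore optimal up to an additive $O(\alpha+1/\varepsilon)$.

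## 6 A Protocol Without Secure Comparisons

Identify $D$ with the leaves of a binary tree of depth $L=\lceil\log|D|\rceil$, and each node with its set of leaves. Let $Q=O(\log n\cdot\log L)$ bound the number of calls made below. Set
$$\varepsilon_0=\frac{\varepsilon}{8\sqrt{Q\ln(2/\delta)}},\qquad \gamma=2\left\lceil\frac{\ln(4Q/\delta)}{\varepsilon_0}\right\rceil.$$

**Sharing.** Each client sends additive shares of the indicator vector of its input, modulo an integer larger than $2(n+\gamma)$. It then goes offline.

**Counting.** A *call* names a family of disjoint subsets of $D$. For each subset, each server sums its shares, adds independent noise and sends the result to the other server. The noise takes the integer value $\xi\in[-\gamma/2,\gamma/2]$ with probability proportional to $e^{-\varepsilon_0|\xi|}$. Both servers thus learn every count to within $\gamma$. A server answers at most $Q$ calls.

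**Search.** Start with $J=D$ and repeat the following.

1. If $J$ is one point, output it. Otherwise obtain an estimate $\hat c$ of its count. If $\hat c\le20\gamma$, output any point of $J$.
2. Call a node $v$ *heavy* if the estimated count of $v\cap J$ is at least $\hat c/2$. The root is heavy, and one call tests all nodes of one depth. By binary search on the depth, find a heavy node $v$ such that $v$ is a leaf or the next depth has no heavy node.
3. Cut $J$ into the part left of $v$, the parts in the children of $v$ (or $v$ itself, if it is a leaf), and the part right of $v$. Drop empty intervals.
4. For each part, estimate the number of inputs up to its right endpoint. Replace $J$ by the first part whose estimate is at least $qn$, or by the last part if there is none.

**Theorem 4.** *Let $\Lambda=\log\log|D|\ge1$. The protocol is $(\varepsilon,\delta)$-DP against an unbounded malicious adversary that corrupts one server and any number of clients. In an honest run it always returns a $q$-quantile with rank error $O(\varepsilon^{-1}\sqrt\Lambda\,\log^2(n\Lambda/\delta))$.*

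The proof is in App. D.

## 7 Related Work

**Private quantile estimation.** Beimel, Nissim and Stemmer [4] first obtained central bounds in terms of $\log^*|D|$. Bun et al. [3] proved an $\Omega(\log^*|D|)$ lower bound, and Cohen et al. [2] nearly matched it. Our use of strings with a shared random prefix comes from [3]. Aamand et al. [10] give bounds for the more restrictive local model.

The protocol in Sec. 6 combines known ideas. Binary search on prefix length comes from protocols for Greater-Than [17], and is used under privacy by Haghifam et al. [9]. Distributed histograms with error independent of the domain appear in [18].

**Distributed DP.** Steinke [5] proposed studying the multi-server trust model. McGregor et al. [7] separate two-party from central DP for Hamming distance. Cheu and Yan [6] give separations for non-interactive multi-server protocols, on tasks such as parity learning. Asi et al. [8] prove a selection lower bound for adaptive Gaussian aggregation. Haghifam et al. [9] show that testing whether two parties' datasets fit one threshold costs $\tilde\Theta(\log\log|D|/\varepsilon)$ under pure DP. That is a two-party testing problem, and it gives no bound for the median under approximate DP.

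**Techniques.** The factorization of transcripts is classical in the study of information-theoretic privacy [11]. Inequality (3) is a two-server analogue of an inequality that Braverman et al. [12] use for blackboard protocols. Stopping a two-party transcript when a likelihood first moves is the frontier method of Maji, Prabhakaran and Rosulek [13]. Those arguments have one transcript that all parties see. The induction in Lemma 4 supplies a common notion of time when no such transcript is available.

## 8 Conclusion

Private intermediate releases cannot fully replace secure computation for quantiles. Without it, the largest feasible domain drops from a tower to a double exponential, whatever the number of rounds. It remains open whether the optimal error is $(\log\log|D|)^{\Theta(1)}/\varepsilon$, and whether symmetric-key cryptography suffices for central accuracy.

## A Proofs of the Basic Lemmas

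### A.1 Proof of Lemma 1

Apply the triangle inequality through $\mu^i$. By (V2), the pair $\mu,\mu^i$ has the same likelihood ratio on $V^A_{H+i}$ as on $V_{H+i,U}$. So by (1), the first leg equals $\Delta(\mu,\mu^i;V_{H+i,U},\rho)$.

For the second leg, refine the view to $V^A_H$, for which both $\rho$ and $\rho'$ are stopping times. By (1) and (2),
$$\Delta(\mu^i,\mu';V^A_{H+i},\rho)\le\mathbb E_{\mu^i}\big[(1-\ell^A_H(\rho'))_+\big]+P_{\mu^i}[\rho'<\rho].$$
By (V1), $\ell^A_H$ is also the likelihood ratio of $\mu^H$ to $\mu$. Moreover, the integrand is a $[0,1]$-valued function of $V_{H,U+i}$ stopped at $\rho'$. Replacing $\mu^i$ by $\mu$ in the expectation therefore costs at most $\Delta(\mu,\mu^i;V_{H,U+i},\rho')$. The resulting expectation is $\Delta(\mu,\mu^H;V^A_H,\rho')$. ∎

### A.2 Proof of Lemma 2

Let $W_x$ be the law of $V_i$ when client $i$ holds $x$. Fix $x_0$, and let $\phi_x=\min(W_x/W_{x_0},e)$. By privacy, $W_x-\phi_xW_{x_0}$ is a nonnegative measure of mass at most $\delta$. Put $\phi_\pi=\mathbb E_{x\sim\pi}\phi_x$. The distance between the views under $\pi$ and $\pi'$ is then at most $\frac12\mathbb E_{W_{x_0}}|\phi_\pi-\phi_{\pi'}|+\delta$.

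For each value of the view, $(\phi_{\pi_r})_r$ is a martingale in $[0,e]$. Its expected squared increments sum to at most $e^2/4$. Cauchy–Schwarz bounds the sum of the distances by $\frac e4\sqrt k+k\delta$. ∎

### A.3 Proof of Lemma 3

Consider $V^A_i$. The distance is the expectation of $(1-\ell^A_i)_+$, which is a function of $V^B_{i'}$ for every $i'\ne i$. By (V3), we may move the other members of $S$, at most eleven, to level $0$. This costs a constant factor and an additive $O(\delta)$.

Now condition on the first $\min I_1$ bits of $z$. This fixes the distributions of all clients other than $i$. The $2N$ levels $j_k,j'_k$ in increasing order give a martingale in which each pair is consecutive. By Lemma 2, the average distance is at most $(\sqrt{2N}+2N\delta)/N$. ∎

## B Proof of Lemma 4

### B.1 Setup

Put $p=\lceil\eta^{-2}\rceil$, $R=4m+3$, $w=p+R+1$ and $h=pw$.

For sets of size at most $c$, split the $N^h$ intervals into consecutive batches of $N$ and apply the hypothesis. So fix a set $S$ with $c<|S|\le4c/3$. Fix also the intervals, the levels $j_k,j'_k$, and the assignment outside $S$.

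Let $g=|S|-c$, and call a subset of $S$ *large* if it has at least $g$ members. Removing a large set leaves at most $c$ clients. Since $g\le|S|/4$ and $|S|\ge12$, we have $|S|\ge3(g+1)$.

Arrange the intervals, in order, as the leaves of an $N$-ary tree of depth $h$. The *cell* of a node is the smallest interval of levels that contains its leaves. Its *mixture* is the average of $\nu_{j_k}$ over its leaves $k$.

Choose a leaf $k$, a number $r\in\{0,\dots,p-1\}$ and a number $u\in[p]$, uniformly and independently. Let $C(d)$ be the cell of the ancestor of $k$ at depth $d$. Define:

- $j=j_k$ and $j'=j'_k$;
- $K=\max C(rw)$ and $j^+=\max C((r+1)w)$;
- $C_s=C(rw+u+s)$ and $\mathrm{lo}_s=\min C_s$, for $0\le s\le R+1$;
- $\nu^-$ and $\nu^+$, the mixtures of the siblings immediately left and right of $C_0$;
- $\mu$ and $\kappa$, the profiles that place $S$ at level $j$ and at level $K$.

Every $C_s$ contains $j$, $j'$ and $j^+$. The levels in $\nu^-$ are below $\mathrm{lo}_0$, and those in $\nu^+$ lie in $[j^+,K]$.

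Let $\mathcal G$ be the event that both siblings exist. It fails with probability at most $2/N\le2\eta$. For a nonnegative quantity $X$, write $X\preceq y$ if $\mathbb E[X\mathbf 1_{\mathcal G}]=O(y)$. The expectation is over $z,k,r,u$, and the implied constant is absolute. Our goal is
$$\Delta(\mu,\mu[i\to j'];V_i)\preceq m^3\eta\quad\text{for each }i\in S.\tag{4}$$

For $Y\subseteq S$ and $1\le s\le R+1$, define the *clock*
$$\sigma^A_Y(s)=\text{the first time at which }\lambda^A_Y(\mu[Y\to\mathrm{lo}_s])\le\tfrac12\lambda^A_Y(\mu),$$
or $\infty$ if there is none. Define $\sigma^B_Y(s)$ likewise. For fixed $z,k,r,u$, the clock $\sigma^A_Y(s)$ is a stopping time of every view listed in (V1). We keep the same stopping rule when the run follows another profile.

### B.2 Bounds for One Client

**Claim 1.** *For $i\in S$:*

*(a) $\Delta(\mu[i\to j^+],\mu[i\to\pi];V_i)\preceq\eta$ for $\pi\in\{\nu_K,\nu^+\}$.*

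*(b) $\Delta(\kappa[i\to\nu^+],\kappa[i\to\nu^-];V_i)\preceq\eta$.*

*Proof.* (a) Fix $k$, $u$ and the first $j$ bits of $z$. This fixes $\mu$. As $r$ varies, the $p$ intervals $[j^+,K]$ lie at or above $j$ and overlap only at endpoints. By convexity, it suffices to take $\pi$ to be a single level in each interval. These levels and the endpoints form a martingale with at most $2p$ steps. By Lemma 2, the average over $r$ is at most $(\sqrt{2p}+2p\delta)/p=O(\eta)$.

(b) Fix $z$, $r$ and $C(rw)$. This fixes $\kappa$. The mixtures of $C(rw),\dots,C(rw+p)$ form a martingale in the choice of the leaf. By Lemma 2, changing client $i$ from the mixture of the parent of $C_0$ to that of a uniform child has expected distance at most $p^{-1/2}+\delta$. Given the parent, the probability that $\mathcal G$ holds and a specified child is the left sibling is at most $1/N$. The same holds for the right sibling. The triangle inequality through the parent finishes the proof. ∎

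**Claim 2.** *Let $Z$ be large and $0\le s\le R$. Let $\tilde\mu=\mu[Z\to\mathrm{lo}_s]$, or let $s=0$ and $\tilde\mu=\mu[Z\to\nu^-]$.*

*(a) $\Delta(\tilde\mu,\tilde\mu[i\to j^*];V_i)\preceq\eta$ for $i\in S\setminus Z$ and $j^*\in\{\mathrm{lo}_{s+1},j^+,j'\}$.*

*(b) $P_{\tilde\mu}[\sigma^A_Y(s+1)<\infty]\preceq m\eta$ for $Y\subseteq S\setminus Z$.*

*Proof.* (a) Fix $r$, $u$ and all base-$N$ digits of $k$ except the one that selects $C_{s+1}$ within $C_s$. This determines $\mathcal G$. It also fixes the levels of all clients outside $S\setminus Z$, and these are at most $\min C_s$. The free digit selects one of $N$ disjoint intervals, which contains both $j$ and $j^*$. Since $|S\setminus Z|\le c$, blindness applies.

(b) By (1), the probability is at most $2\Delta(\tilde\mu,\tilde\mu[Y\to\mathrm{lo}_{s+1}];V^A_Y)$. Apply (3) and part (a). ∎

### B.3 The Clocks Advance Together

**Claim 3.** *Let $Y,Z\subseteq S$ be disjoint, with $Z$ large, and let $1\le s\le R$. Let $\mu'$ be $\mu$, or $\mu$ with one client $i\notin Y\cup Z$ changed arbitrarily. Then*
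$$P_{\mu'}[\sigma^A_Y(s+1)<\sigma^B_Z(s)]\preceq m\eta.$$

*Proof.* The event is determined by $V^B_Z$ stopped at $\sigma^A_Y(s+1)$. On the event, the likelihood ratio of $\mu'[Z\to\mathrm{lo}_s]$ to $\mu'$ at that time exceeds $1/2$. So its probability is at most
$$2P_{\mu'[Z\to\mathrm{lo}_s]}[\sigma^A_Y(s+1)<\infty].$$
The last event is determined by $V^B_i$. Use (V3) to restore client $i$, and then apply Claim 2(b). ∎

**Claim 4.** *Let $Z$ be large, $i\in S\setminus Z$, $1\le s\le R$ and $\pi\in\{\nu_{j'},\nu_K,\nu^+\}$. Then*
$$\Delta(\mu,\mu[i\to\pi];V^A_i,\sigma^B_Z(s))\preceq\eta.$$

*Proof.* By Claim 1(a), it suffices to treat $\pi\in\{\nu_{j'},\nu_{j^+}\}$. The ratio $\ell^A_i$ is a supermartingale that starts at $1$. Hence $X_t=(1-\ell^A_i(t))_+$ is a submartingale that starts at $0$. Let $G_t\ge0$ be the conditional expectation of $X_t-X_{t-1}$ given $V^A_i$ at time $t-1$.

The ratio changes only when $B$ or client $i$ sends a visible message. The conditional law of that message is the quotient of consecutive values of $\lambda^A_i(\mu)$. So $G_t$ is a function of $(\tau,a_i,b_{[m]-i})$ at time $t-1$, and this function does not depend on the other clients' distributions.

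It follows that $G_t\mathbf 1[\sigma^B_Z(s)\ge t]$ is determined by $V^B_Z$ at time $t-1$. It vanishes unless the likelihood ratio of $\tilde\mu=\mu[Z\to\mathrm{lo}_s]$ to $\mu$ on that view exceeds $1/2$. The distance in the claim therefore equals
$$\sum_t\mathbb E_\mu\big[G_t\mathbf 1[\sigma^B_Z(s)\ge t]\big]\le2\sum_t\mathbb E_{\tilde\mu}G_t=2\Delta(\tilde\mu,\tilde\mu[i\to\pi];V^A_i).$$
Apply Claim 2(a). ∎

### B.4 Raising a Group Is Not Noticed

**Claim 5.** *Let $Y\subseteq S$ have $|Y|\ge g+1$, let $Z=S\setminus Y$ be large, and let $1\le s\le2m+2$. Then*
$$\Delta(\mu,\mu[Y\to K];V^A_Y,\sigma^A_Y(s))\preceq m^2\eta.$$

*Proof.* For $H\subseteq Y$, put
$$\Phi(H,s')=\Delta(\mu,\mu[H\to K];V^A_H,\sigma^B_Z(s')).$$
Let $i\in Y\setminus H$. Apply Lemma 1 with $U=\emptyset$, $\rho=\sigma^B_Z(s')$ and $\rho'=\sigma^A_{Y-i}(s'+1)$. By (V1), these are stopping times of $V_{H+i,\emptyset}$ and $V_{H,\{i\}}$, respectively. Refining the two single-client views and using (2) gives
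$$\begin{aligned}\Phi(H+i,s')\le{}&\Phi(H,s'+2)+P_\mu[\sigma^B_Z(s'+2)<\rho']+P_{\mu[i\to K]}[\rho'<\rho]\\&+\Delta(\mu,\mu[i\to K];V^A_i,\rho)+\Delta(\mu,\mu[i\to K];V^B_i,\rho').\end{aligned}$$
Both $Z$ and $Y-i$ are large. So the two probabilities are $\preceq m\eta$ by Claim 3, and the two distances are $\preceq\eta$ by Claim 4.

Since $\Phi(\emptyset,\cdot)=0$, at most $m$ applications give $\Phi(Y,s+1)\preceq m^2\eta$. All clock indices used are at most $s+1+2m\le R$. By (2), the distance in the claim is at most $\Phi(Y,s+1)+P_\mu[\sigma^B_Z(s+1)<\sigma^A_Y(s)]$. Claim 3 bounds the last term. ∎

### B.5 Lowering a Client Is Not Noticed

**Claim 6.** *Partition $S$ into $H,\{i\},U$ with $|H|,|U|\ge g+1$, and let $1\le s\le2m$. Let $(V,\rho)$ be either $(V_{H+i,U},\sigma^B_U(s))$ or $(V_{H,U+i},\sigma^A_H(s+1))$. Then*
$$\Delta(\mu,\mu[i\to\nu^-];V,\rho)\preceq m^2\eta.$$

*Proof.* Use the triangle inequality along the sequence
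$$\mu,\quad\mu[i\to\nu^+],\quad\kappa[i\to\nu^+],\quad\kappa[i\to\nu^-],\quad\mu[i\to\nu^-].$$
The view $V$ is a function of $V^A_i$ in the first case and of $V^B_i$ in the second. So the first step is $\preceq\eta$ by Claim 4, and the third is $\preceq\eta$ by Claim 1(b).

For the second and fourth steps, let $\mu'=\mu[i\to\nu^\pm]$ and refine $V$ to $V_{H,U}$. Let $\ell^A_H$ and $\ell^B_U$ be the ratios for raising $H$ and $U$ to level $K$. Use (V2) and the inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. The step is at most
$$\mathbb E_{\mu'}\big[(1-\ell^A_H(\rho))_+\big]+\mathbb E_{\mu'}\big[(1-\ell^B_U(\rho))_+\big].$$
Each term is itself a stopped distance on $V_{H,U}$, so (2) applies to it. We use this to stop each term at a clock of its own group.

- If $\rho=\sigma^B_U(s)$, replace it by $\sigma^A_H(s+1)$ in the first term.
- If $\rho=\sigma^A_H(s+1)$, replace it by $\sigma^B_U(s+2)$ in the second term.

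By Claim 3, either replacement costs $\preceq m\eta$. The first integrand is now a function of $V^B_i$, and the second is a function of $V^A_i$. By (V3), we may replace $\mu'$ by $\mu$ in both. Claim 5 then shows that both terms are $\preceq m^2\eta$. ∎

### B.6 The Search Stalls

Fix $i_0\in S$. Partition $S$ into sets $Y,X,Z$ of size at least $g+1$ each, with $i_0\notin Z$. For $Y\subseteq H\subseteq Y\cup X$, put
$$\Psi(H,s)=\Delta(\mu,\mu[H\cap X\to\nu^-];V^A_H,\sigma^B_{S\setminus H}(s)).$$
Let $i\in X\setminus H$ and $U=S\setminus(H+i)$. Apply Lemma 1 with $\rho=\sigma^B_U(s)$ and $\rho'=\sigma^A_H(s+1)$, followed by (2). This shows that $\Psi(H+i,s)$ is at most $\Psi(H,s+2)$, plus the two distances of Claim 6, plus
$$P_{\mu[i\to\nu^-]}[\rho'<\rho]+P_\mu[\sigma^B_{U+i}(s+2)<\rho'].$$
Claim 3 bounds both probabilities. Since $\Psi(Y,\cdot)=0$, at most $m$ applications give $\Psi(Y\cup X,1)\preceq m^3\eta$. Hence
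$$P_\mu[\sigma^B_Z(1)<\infty]\le\Psi(Y\cup X,1)+P_{\mu[X\to\nu^-]}[\sigma^B_Z(1)<\infty]\preceq m^3\eta.$$
The last step uses Claim 2(b) with $s=0$ and the large set $X$. Finally, by (2) and Claim 4,
$$\Delta(\mu,\mu[i_0\to j'];V^A_{i_0})\le\Delta(\mu,\mu[i_0\to j'];V^A_{i_0},\sigma^B_Z(1))+P_\mu[\sigma^B_Z(1)<\infty]\preceq m^3\eta.$$
This and its mirror image give (4). Adding the probability that $\mathcal G$ fails proves Lemma 4. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

**Reduction to interior points.** Let $k=\lfloor1/\varepsilon\rfloor$, so that $2\alpha+2\le mk\le n$. Given $m$ values, assign each to $k$ clients. Give $\min D$ to $\lfloor(n-mk)/2\rfloor$ of the remaining clients, and $\max D$ to the others. Any output outside the range of the $m$ values has rank error more than $\alpha$.

Merge each group of $k$ clients into one client, and merge the padding clients into $A$. For a merged client, each view $V_i$ is a function of the corresponding view for every member of its group. By group privacy, we obtain an $m$-client protocol that is $(1,\delta')$-DP, with $\delta'=e\delta/\varepsilon$. It finds an interior point with probability at least $2/3$. Restrict its inputs to the first $2^L$ elements of $D$, where $L=\lfloor\log|D|\rfloor$.

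**Induction.** Starting from $12$, the map $c\mapsto\lfloor4c/3\rfloor$ reaches at least $m$ within $T=O(\log m)$ steps. Put
$$\eta_0=\frac{(C_0m^3)^{-T}}{4m}=2^{-O(\log^2m)}.$$
For large enough $C$, the value $\delta'$ is at most a small constant times $\eta_0$. Lemma 3 then gives $(12,N_0,\eta_0)$-blindness with $N_0=\Theta(\eta_0^{-2})$. Apply Lemma 4 $T$ times. The protocol is $(m,N,\frac1{4m})$-blind, where
$$\log N\le O(m\eta_0^{-4})^T\log N_0=2^{O(\log^3m)}.$$

**Contradiction.** Suppose $L\ge4N$. For $t\in[N]$, take $I_t=\{4t-3,\dots,4t\}$, $j_t=4t$ and $j'_t=4t-3$. Compare the runs with all clients at level $4t$ and with all clients at level $4t-3$. By (3) and blindness, their distance on $V^A_{[m]}$ is at most $2m\cdot\frac1{4m}=\frac12$, on average over $t$ and $z$. The output is a randomized function of this view.

At level $4t$, an interior point shares its first $4t$ bits with $z$, so the output does so with probability at least $2/3$. At level $4t-3$, the run is independent of the last three of those bits, so the average probability is at most $1/8$. Since $2/3-1/8>1/2$, this is a contradiction. Thus $L<4N$, which proves the theorem. ∎

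### C.2 Proof of Corollary 2

Take $\alpha=n/5$, so that $m\le n$. Choose $D$ with $\log\log|D|=\lceil2^{C\log^3n}\rceil+1$. Theorem 1 excludes rank error $\alpha$. Since $\log^*|D|=\log^*n+O(1)$, the central error in Sec. 2.1 is $\mathrm{polylog}(n)$. ∎

### C.3 Proof of Corollary 3

Use the datasets of App. C.1. Let $A$ simulate the padding parties that hold $\min D$, and let $B$ simulate those that hold $\max D$. Route each message between two merged clients through $A$, and copy it into $\tau$. Append the common output to $\tau$.

Fix a merged client $i$. Every routed message has an endpoint other than $i$. So each view $V_i$ is known to the coalition formed by one padding group and all other merged clients. This coalition has at most $\lceil(n-mk)/2\rceil+mk-k\le(n+m/\varepsilon)/2$ parties. The two-server protocol is therefore $(1,\delta')$-DP, and the rest of App. C.1 applies. ∎

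## D Proof of Theorem 4

**Privacy Analysis.** The share that an honest client sends to the corrupted server is uniform. Condition on it and on the corrupted clients' messages. Changing the honest input then changes the honest server's share vector by one in two coordinates. The sets in a call are disjoint, so at most two of its sums change, each by one.

A unit shift of the noise is $(\varepsilon_0,\delta/4Q)$-indistinguishable, since each endpoint has mass at most $e^{-\varepsilon_0\gamma/2}\le\delta/4Q$. Each call is thus $(2\varepsilon_0,\delta/2Q)$-DP, whatever the other server has sent. There are at most $Q$ calls. Composition with $\delta'=\delta/2$ gives $(\varepsilon,\delta)$-DP.

**Utility Analysis.** Suppose an iteration passes Step 1, and let $c\ge19\gamma$ be the true count of $J$. The heavy node holds at least $c/2-3\gamma/2$ of these inputs. If it is not a leaf, each child holds at most $c/2+3\gamma/2$. So every part is either a single point or has count at most $0.6c$. There are therefore $O(\log n)$ iterations, each with $O(\log L)$ calls.

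Step 4 preserves the inequalities
$$\#\{i:x_i<\min J\}\le qn+\gamma,\qquad\#\{i:x_i\le\max J\}\ge qn-\gamma.$$
At termination, $J$ is one point or holds at most $21\gamma$ inputs. The rank error is thus at most $22\gamma=O(\varepsilon^{-1}\sqrt\Lambda\,\log^2(n\Lambda/\delta))$. ∎
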